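# Uniform approximation of conditional densities on unbounded input domains via mixture of experts models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture of experts (MoE) models with input-independent experts approximate continuous conditional densities on compact input domains. We study how far this extends to inputs in $\mathbb R^d$, with the error measured in total variation, uniformly in the input. We characterize the limits of soft-max gated and of Gaussian gated models, and show that they differ exactly when $d\ge2$.

We then consider targets that mix finitely many linearly independent experts, with weights that are bounded away from zero and smooth on the radial compactification of $\mathbb R^d$. On a fixed ball, $\epsilon^{-o(1)}$ experts give accuracy $\epsilon$. Suppose that the limit of the weights at infinity has rank $\rho\ge1$, and let $\gamma=(d-1+\rho)/2$. For every such target, the number of soft-max gated experts needed on $\mathbb R^d$ is of order at most $\epsilon^{-\gamma}$ and at least $\epsilon^{-\max\{d/2,\;\rho,\;\gamma-\log_2(2d)\}}$. The order is therefore exact when $\rho=1$ or $\rho=d-1$. The term $\log_2(2d)$ comes from the Radon–Hurwitz numbers, and examples show that it is sharp up to an additive constant for infinitely many $d$.

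## 1 Introduction

A mixture of experts (MoE) model describes the law of an output as a finite mixture whose weights depend on an input (Jacobs et al., 1991). Let the input range over $\mathbb X\subseteq\mathbb R^d$ and the output over $\mathbb R^q$. For a conditional probability density function (PDF) $f(y|x)$, write $f_x=f(\cdot|x)$, and let $\|\cdot\|_1$ be the norm of $\mathcal L_1(\mathbb R^q)$. Fix a PDF $\psi$ on $\mathbb R^q$, and let $\mathcal E_\psi$ be its location-scale family. A model with $K$ experts has the form

$$
m(y|x)=\sum_{k=1}^K \mathrm{Gate}_k(x)\,g_k(y),\qquad 
\mathrm{Gate}_k(x)=\frac{e^{s_k(x)}}{\sum_{l=1}^K e^{s_l(x)}},\qquad g_k\in\mathcal E_\psi .
$$

The soft-max gated class $\mathcal M_S$ consists of the models whose *scores* $s_k$ are affine. The Gaussian gated class $\mathcal M_G$ consists of those whose scores are polynomials of degree at most two. This agrees with the usual definition: after a large multiple of $|x|^2$ is subtracted from all scores, each $e^{s_k}$ is proportional to a normal PDF.

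Nguyen et al. (2021) proved that, for continuous $\psi$, both classes approximate every continuous conditional PDF in $\mathcal L_p$, $p<\infty$, when $\mathbb X=[0,1]^d$ and the output domain is compact. They obtained almost uniform convergence for $d=1$, and they posed the treatment of unbounded inputs as an open direction.

For one fixed input distribution, approximation in mean reduces to the compact case by truncation, since $\|f_x-m_x\|_1\le2$. Truncation gives no control that is uniform over input distributions. We therefore study

$$
\sup_{x\in\mathbb X}\|f_x-m_x\|_1 ,
$$

which is the worst mean error over all input distributions. We find the targets for which it can be made small, and we bound the number of experts required.

The bounds hold for individual targets and not only for the worst member of a class. For example, take two experts weighted by the posterior probabilities of two Student distributions, with equal degrees of freedom and non-proportional scale matrices. This target is analytic in $x$, and $\epsilon^{-o(1)}$ experts suffice on any fixed ball. On $\mathbb R^d$, the number needed is of exact order $\epsilon^{-d/2}$ with soft-max gates and $\epsilon^{-1}$ with Gaussian gates.

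The earlier approximation theory for MoE models that we know of concerns a compact domain or a fixed input distribution. It includes denseness theorems (Norets, 2010; Nguyen et al., 2016; Okazaki and Yano, 2026), rates for smooth targets (Zeevi et al., 1998; Jiang and Tanner, 1999), and comparisons of gating classes (He et al., 2026). Rates for mixtures without inputs are given by Nguyen et al. (2025).

The closest precedents lie outside that literature. Van Nuland (2024) described the uniform closure of sigmoidal networks on $\mathbb R^d$. Dudík et al. (2022) constructed *astral space*, the compactification to which all linear functions extend. Our soft-max criterion in Theorem 1 is continuity on that space, and it could also be derived from their work and the Stone–Weierstrass theorem. Our main contributions are Theorems 2–5.

Davydov (2012) proved that piecewise constants on $K$ convex cells in dimension $n$ approximate smooth scalar functions at rate $K^{-2/(n+1)}$, and that this is optimal if the Hessian is positive definite somewhere. We use his slicing construction. Our lower bound needs no curvature hypothesis, because smoothness on the whole sphere at infinity forces enough curvature. To prove this, we adapt the arguments of Hartman and Nirenberg (1959) and Ferus (1970) on foliations by flat leaves.

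Section 2 states the results, and Section 3 collects the lemmas they require. Sections 4 and 5 contain the proofs, and Section 6 discusses what remains open.

## 2 Main results

Call a sequence in $\mathbb R^d$ *$j$-convergent* if every polynomial of degree at most $j$ converges in $[-\infty,\infty]$ along it. Say that $f$ is *approximable* from a class $\mathcal M$ on $\mathbb X$ if $\inf_{m\in\mathcal M}\sup_{x\in\mathbb X}\|f_x-m_x\|_1=0$.

**Theorem 1.** *Let $\mathbb X\subseteq\mathbb R^d$ be nonempty. A conditional PDF $f$ is approximable from $\mathcal M_S$ on $\mathbb X$ if and only if $f_{x_n}$ converges in $\mathcal L_1$ for every 1-convergent sequence $(x_n)$ in $\mathbb X$. The same holds for $\mathcal M_G$ and 2-convergent sequences.*

For compact $\mathbb X$, both conditions say that $x\mapsto f_x$ is continuous. On $\mathbb R^d$, the two gating classes separate.

**Corollary 1.** *On $\mathbb R$, the same targets are approximable from $\mathcal M_S$ and $\mathcal M_G$. On $\mathbb R^d$ with $d\ge2$, some two-expert member of $\mathcal M_G$ is not approximable from $\mathcal M_S$.*

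One might hope to avoid the obstruction by letting the model depend on the input distribution, and asking only that its size does not. For soft-max gates and continuous targets, this admits no further targets.

**Theorem 2.** *Suppose that $x\mapsto f_x$ is continuous from $\mathbb R^d$ to $\mathcal L_1$, and that $f$ is not approximable from $\mathcal M_S$ on $\mathbb R^d$. Then there is $c>0$ with the following property. For every $K$, there is a finitely supported probability measure $P$ such that $\int\|f_x-m_x\|_1\,\mathrm dP(x)\ge c$ for all $m\in\mathcal M_S$ with at most $K$ experts.*

We turn to the number of experts, and take $d\ge2$ for the rest of this section. Let $K_S(\epsilon,R)$ be the least number of experts of a model $m\in\mathcal M_S$ with $\sup_{|x|\le R}\|f_x-m_x\|_1\le\epsilon$. Let $K_S(\epsilon)$ be the corresponding number for $\mathbb R^d$, and define $K_G(\epsilon)$ likewise for $\mathcal M_G$. These numbers are infinite if there is no such model. In all rate statements $0<\epsilon<1/2$. Positive constants $c,C$, and those implied by $\asymp$, may depend on the target but not on $\epsilon$, $K$ or $R$.

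A function $w:\mathbb R^d\to\mathbb R^L$ is *smooth at infinity* if $w(x)=W(1,x)$, where $W$ is $C^\infty$ on $\mathbb R^{1+d}\setminus\{0\}$ and $W(tz)=W(z)$ for $t>0$. For $x\ne0$ and $\theta\in\mathbb R^L$, put

$$
F(x)=W(0,x)=\lim_{t\to\infty}w(tx),\qquad \Phi(x,\theta)=\theta^\top F(x).
$$

The *rank* $\rho$ of $w$ is the largest rank of $DF$. Homogeneity gives $\rho\le d-1$, and $\rho=0$ exactly when $F$ is constant. Let $r$ be the largest rank of the Hessian of $\Phi$ among the points $(x,\theta)$ with $\operatorname{rank}DF(x)=\rho$. Finally, put

$$
\gamma=\frac{d-1+\rho}{2}.
$$

**Theorem 3.** *Let $f$ be a conditional PDF on $\mathbb R^d$. Suppose that, for some bounded measurable $\varphi:\mathbb R^q\to\mathbb R^L$, the function $w(x)=\int\varphi(y) f(y|x)\,\mathrm dy$ is smooth at infinity with rank $\rho\ge1$. Then, for $R\ge16$,*

$$
K_S(\epsilon,R)\ge c\min\Big\{\epsilon^{-r/2},\ \frac{\log R}{\log\log R}\Big\}.
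$$

*In particular, $K_S(\epsilon)\ge c\,\epsilon^{-r/2}$. Also, $K_G(\epsilon)\ge c\,\epsilon^{-\rho}$.*

The next lemma shows that $r$ is always close to its largest possible value. For $n=2^{4a+b}n'$ with $n'$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\mathrm{RH}(n)=8a+2^b$. Set $\mathrm{RH}(n)=0$ if $n$ is not an integer. We shall use the bounds $2j\le \mathrm{RH}(2^j)\le\min\{2j+2,2^j\}$.

**Lemma 1.** *If $w$ is smooth at infinity with rank $\rho\ge1$, then*

$$
\max\{d,2\rho\}\le r\le2\gamma\qquad\text{and}\qquad 2\gamma-r\le \mathrm{RH}(r/2).
$$

For the upper bounds, we use targets whose experts are known exactly, so that the whole cost is due to the gates.

**Assumption A.** The target is $f(y|x)=\sum_{l=1}^Lw_l(x)g_l(y)$, where $g_1,\dots,g_L\in\mathcal E_\psi$ are linearly independent. The vector $w=(w_1,\dots,w_L)$ is smooth at infinity, $\sum_lw_l=1$, and $\inf_{x,l}w_l(x)>0$.

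**Theorem 4.** *Under Assumption A, for every $\eta>0$ and $R\ge16$,*

$$
K_S(\epsilon,R)\le C_\eta\,\epsilon^{-\eta}\log R .
$$

*If $\rho=0$, then $K_S(\epsilon)\le C_\eta\epsilon^{-\eta}$. If $\rho\ge1$, then $K_S(\epsilon)\le C\epsilon^{-\gamma}$.*

**Corollary 2.** *Under Assumption A with $\rho\ge1$,*

$$
c\,\epsilon^{-\max\{d/2,\ \rho,\ \gamma-\log_2(2d)\}}\le K_S(\epsilon)\le C\epsilon^{-\gamma}.
$$

*Moreover, $K_S(\epsilon)\asymp\epsilon^{-\gamma}$ whenever $r=2\gamma$. This equality is automatic if $\rho=1$, if $\rho=d-1$, or if $2\gamma$ is a power of two.*

Thus, under Assumption A, a two-expert target requires either $\epsilon^{-o(1)}$ experts or a number of exact order $\epsilon^{-d/2}$. At other ranks, the logarithmic term in the exponent cannot be removed.

**Theorem 5.** *Let $j\ge1$, $\rho=2^j$, $k=\mathrm{RH}(\rho)$ and $d=\rho+k$. There is a target of rank $\rho$ that satisfies Assumption A and*

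$$
c\,\epsilon^{-\rho}\le K_S(\epsilon)\le C\epsilon^{-\rho}\log^{k-1}(1/\epsilon).
$$

*For this target, $\gamma-\rho=(k-1)/2\ge\log_2(2d)-5/2$.*

Finally, consider the Student weights that arise in cluster-weighted modelling (Ingrassia et al., 2012):

$$
w_l(x)\ \propto\ \pi_l\,|\Sigma_l|^{-1/2}\Big\{1+\tfrac1\kappa(x-\nu_l)^\top\Sigma_l^{-1}(x-\nu_l)\Big\}^{-(\kappa+d)/2}.
\tag{1}
$$

Here $\pi_l>0$, each $\Sigma_l$ is positive definite, and $\kappa>0$ is common to all components.

**Corollary 3.** *Let $f$ mix $L\ge2$ linearly independent members of $\mathcal E_\psi$ with the weights (1). Suppose that the $\Sigma_l$ are not all proportional. Then $\rho\ge1$ and $K_G(\epsilon)\asymp\epsilon^{-\rho}$. If $L=2$, then $\rho=1$ and $K_S(\epsilon)\asymp\epsilon^{-d/2}$. For general $L$ and Lebesgue almost every $(\Sigma_1,\dots,\Sigma_L)$,*

$$
\rho=\min\{L,d\}-1\qquad\text{and}\qquad K_S(\epsilon)\asymp\epsilon^{-(d-1+\rho)/2}.
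$$

## 3 Technical lemmas

A *polyhedron* is a finite intersection of closed half-spaces. The first lemma is a compactness principle, modelled on the description of astral points by orthonormal directions in Dudík et al. (2022).

**Lemma 2.** *Let $\mathcal I$ be a family of subsets of $\mathbb R^n$ that is closed under subsets and finite unions, with $\emptyset\in\mathcal I$ and $\mathbb R^n\notin\mathcal I$. There are sets $\mathbb T_\delta\notin\mathcal I$, for $\delta>0$, whose closures are polyhedra and which have the following properties.*

*(a) If $u_j\in\mathbb T_{1/j}$ for all $j$, then $(u_j)$ is 1-convergent.*

*(b) If $u_j,u_j'\in\mathbb T_{1/j}$ for all $j$, then there is a subsequence of the pairs along which every affine function has the same sign at $u_j$ and $u_j'$, for all but at most $(n+1)^2$ indices. Here signs take values in $\{-,0,+\}$.*

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. A *$K$-step function* is constant on each of at most $K$ convex sets that partition $\mathbb B$ up to a null set. The next two lemmas give the lower bound.

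**Lemma 3.** *Let $w$ be smooth at infinity with rank $\rho\ge1$. Every $K$-step function $h:\mathbb B\to\mathbb R^L$ satisfies $\int_{\mathbb B}|F-h|\,\mathrm dx\ge cK^{-2/r}$.*

**Lemma 4.** *Let $m\in\mathcal M_S$ have $K$ experts, and let $\Theta\ge2$. There are $t\in[\Theta,(K\Theta^2)^K]$ and a PDF-valued $K$-step function $x\mapsto p_x$ such that*

$$
\int_{\mathbb B}\|m_{tx}-p_x\|_1\,\mathrm dx\le C_dK^2/\Theta ,
$$

*where $C_d$ depends only on $d$.*

For the upper bounds, put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\hat x=(1,x)/\langle x\rangle$. The points $\hat x$ are dense in the closed hemisphere $\mathbb H=\{(x_0,x):x_0\ge0,\ x_0^2+|x|^2=1\}$. For compact $\mathbb S\subseteq\mathbb H$, let $N_\epsilon(\mathbb S)$ be the least number of experts of a model $m\in\mathcal M_S$ that satisfies

$$
\sup_{x:\,\hat x\in\mathbb U}\|f_x-m_x\|_1<\epsilon
$$

for some relatively open $\mathbb U\supseteq\mathbb S$. This number is monotone in $\mathbb S$, and $K_S(\epsilon)\le N_\epsilon(\mathbb H)$.

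**Lemma 5.** *For every conditional PDF $f$ and every linear function $\ell$ on $\mathbb R^{1+d}$,*

$$
N_\epsilon(\mathbb S)\le N_\epsilon(\mathbb S\cap\{\ell\ge0\})+N_\epsilon(\mathbb S\cap\{\ell\le0\}).
$$

A *dissection* of $\mathbb R^d$ is obtained by repeatedly cutting one piece into two closed pieces along a hyperplane through the origin. The *oscillation* of a function on a set is the diameter of the image of that set. We measure it in the $\ell_1$ norm for weight vectors and in $\mathcal L_1$ for PDFs.

**Lemma 6.** *Suppose that Assumption A holds, and let $\eta>0$.*

*(a) For $J\ge1$, the set $\mathbb Q_J=\{\hat x:x\in[-2^J,2^J]^d\}$ satisfies $N_\epsilon(\mathbb Q_J)\le C_\eta J\epsilon^{-\eta}$.*

*(b) Suppose that $\mathbb R^d$ has a dissection into $M$ cones, on each of which (origin excluded) $F$ has oscillation at most $\epsilon/4$. Then $K_S(\epsilon)\le2dLM+C_\eta\epsilon^{-\eta}$.*

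We also require two classical facts.

**Lemma 7** (Radon, 1922; Adams et al., 1965, Thm. 1).

*(a) For $k=\mathrm{RH}(n)$, there is a linear map $A:\mathbb R^k\to\mathbb R^{n\times n}$ such that $A(a)^\top A(a)=|a|^2I$ for all $a$.*

*(b) If every nonzero member of a linear space of real symmetric $n\times n$ matrices is invertible, then the space has dimension at most $\mathrm{RH}(n/2)+1$.*

As in Nguyen et al. (2021), we may attach a finite mixture $\sum_l c_lg_l$ with $c_l>0$ to a single score $s$. This amounts to using the experts $g_l$ with the scores $s+\log c_l$.

## 4 Proofs of main results

### 4.1 Proofs of Theorem 1 and Corollary 1

Each gate equals $1/\sum_le^{s_l-s_k}$, so it converges whenever all score differences converge in $[-\infty,\infty]$. Hence $m_{x_n}$ converges in $\mathcal L_1$ along the sequences in question. This property passes to uniform limits, which proves necessity.

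For sufficiency, let $\chi(x)\in\mathbb R^n$ list the monomials of degree one in the soft-max case, and those of degrees one and two in the Gaussian case. The admissible scores are the affine functions of $\chi(x)$. Call a polyhedron $\mathbb C\subseteq\mathbb R^n$ *$\epsilon$-small* if, for some $\eta>0$, the map $x\mapsto f_x$ has oscillation at most $\epsilon$ on

$$
\mathbb C^\eta=\{x\in\mathbb X:\operatorname{dist}(\chi(x),\mathbb C)<\eta\}.
$$

We claim that finitely many $\epsilon$-small polyhedra cover $\mathbb R^n$. Otherwise, apply Lemma 2 to the family of sets that admit such a cover. The closure of $\mathbb T_{1/j}$ is not $\epsilon$-small. Thus there are $x_j,x_j'\in\mathbb X$ with $\|f_{x_j}-f_{x_j'}\|_1>\epsilon$, whose images under $\chi$ lie within $1/j$ of $\mathbb T_{1/j}$. Choose $\tilde x_j\in\{x_j,x_j'\}$ successively so that $\|f_{\tilde x_j}-f_{\tilde x_{j-1}}\|_1>\epsilon/2$. By Lemma 2(a), every admissible score converges in $[-\infty,\infty]$ along $(\tilde x_j)$. This contradicts the hypothesis and proves the claim.

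Take such a cover $\mathbb C_i=\bigcap_{j\le J}\{\ell_{ij}\ge0\}$, $i\le I$, with a common $\eta$. Discard the indices for which $\mathbb C_i^\eta$ is empty; the remaining polyhedra still cover $\chi(\mathbb X)$. Hoffman's (1952) bound states that $\operatorname{dist}(u,\mathbb C_i)\le C\max_j\max\{-\ell_{ij}(u),0\}$ for all $u$. Hence there is $\eta'>0$ such that $\min_j\ell_{ij}(\chi(x))\le-\eta'$ for $x\in\mathbb X\setminus\mathbb C_i^\eta$. For $\tau>0$, put

$$
h_i(x)=\prod_{j\le J}\big(1+e^{-\tau\ell_{ij}(\chi(x))}\big)^{-1}.
$$

Then $\sum_ih_i\ge2^{-J}$ on $\mathbb X$, and $h_i\le e^{-\tau\eta'}$ on $\mathbb X\setminus\mathbb C_i^\eta$.

Finite mixtures from $\mathcal E_\psi$ are $\mathcal L_1$-dense among PDFs. Indeed, the convolution of a PDF with $\sigma^{-q}\psi(\cdot/\sigma)$ lies in the closed convex hull of $\mathcal E_\psi$, and it tends to that PDF as $\sigma\to0$. Choose a finite mixture $p_i$ within $\epsilon$ of $f_x$ for one $x\in\mathbb C_i^\eta$, and set $m=\sum_ih_ip_i/\sum_ih_i$.

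Multiplication by $\prod_{i,j}(1+e^{-\tau\ell_{ij}\circ\chi})$ turns each $h_i$ into a sum of exponentials of admissible scores, so $m$ belongs to the required class. Its error is at most $2\epsilon+2I2^Je^{-\tau\eta'}$, which is below $3\epsilon$ for large $\tau$. This proves Theorem 1.

For $d=1$, the 1-convergent and 2-convergent sequences coincide. For $d\ge2$, take two distinct experts with scores $x_1x_2$ and $0$. The sequence $(n,(-1)^nn^{-1/2},0,\dots,0)$ is 1-convergent, but the target tends to different experts along its even and odd terms. This proves Corollary 1. ∎

### 4.2 Proof of Theorem 2

Let $\mathcal I_\epsilon$ consist of the sets that are covered by finitely many polyhedra, on each of which $f$ has oscillation at most $\epsilon$.

Suppose that $\mathbb R^d$ has such a cover. Disjoint polyhedra are at positive distance, so for small $\eta$ the $\eta$-neighbourhood of a member meets only those members that intersect it. All members are therefore $3\epsilon$-small, and the construction in Section 4.1 gives a model with error at most $9\epsilon$. It follows that $\mathbb R^d\notin\mathcal I_\epsilon$ for some $\epsilon>0$.

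Apply Lemma 2 to this $\mathcal I_\epsilon$. By continuity, $f$ has oscillation greater than $\epsilon$ on $\mathbb T_{1/j}$ itself. Choose $x_j,x_j'\in\mathbb T_{1/j}$ with $\|f_{x_j}-f_{x_j'}\|_1>\epsilon$, and pass to the subsequence in Lemma 2(b).

Fix $K$. Each gate is a continuous function of the score differences on a compact cube with sides $[-\infty,\infty]$. Thus there is a finite set $G\subset\mathbb R$, depending only on $K$ and $\epsilon$, with the following property. If all the functions $s_k-s_l-a$, for $a\in G$, have the same sign at $x$ and $x'$, then $\|m_x-m_{x'}\|_1\le\epsilon/2$.

Let $P$ give mass $1/(2J)$ to each entry of the first $J=2(d+1)^2K^2|G|$ pairs. For any model with at most $K$ experts, at least $J/2$ of these pairs satisfy $\|m_{x_j}-m_{x_j'}\|_1\le\epsilon/2$. The two errors at such a pair sum to at least $\epsilon/2$. Hence the mean error is at least $\epsilon/8$. ∎

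### 4.3 Proof of Theorem 3

Let $m\in\mathcal M_S$ have $K$ experts. Apply Lemma 4 with $\Theta=BK^3$, where $B\ge2$ is a constant to be chosen. The function $h(x)=\int\varphi(y)\,p_x(y)\,\mathrm dy$ is a $K$-step function. Since $|DW(z)|\le C/|z|$,

$$
|w(tx)-F(x)|=|W(1/t,x)-W(0,x)|\le\frac{C}{t|x|},
$$

which is integrable over $\mathbb B$ because $d\ge2$. Lemma 3 and the triangle inequality give

$$
cK^{-2/r}\le\int_{\mathbb B}|F-h|\,\mathrm dx\le C\int_{\mathbb B}\|f_{tx}-m_{tx}\|_1\,\mathrm dx+\frac{C}{BK}.
$$

By Lemma 1, $r\ge2$, so for large $B$ the last term is at most half of the left-hand side. Thus the mean error of $m$ on the ball of radius $t$ is at least $cK^{-2/r}$, where $\log t\le CK\log(2K)$.

Now suppose that $m$ has error at most $\epsilon$ on the ball of radius $R$. If $t\le R$, then $K\ge c\epsilon^{-r/2}$. Otherwise $\log R\le CK\log(2K)$, which gives $K\ge c\log R/\log\log R$.

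Next, let $m\in\mathcal M_G$ have $K$ experts and error at most $\epsilon$ on $\mathbb R^d$. Group together the scores that differ by a constant. For almost every $x$, each difference $s_k(tx)-s_l(tx)$ between distinct groups tends to $\pm\infty$ as $t\to\infty$. Hence $m_{tx}$ tends to one of at most $K$ fixed PDFs. By continuity of $F$, its image is covered by $K$ closed balls of radius $C\epsilon$. That image contains a $\rho$-dimensional submanifold, so $K\ge c\epsilon^{-\rho}$. ∎

### 4.4 Proofs of Theorem 4 and Corollary 2

The bound on balls follows from Lemma 6(a). The case $\rho=0$ is Lemma 6(b) with $M=1$.

Let $\rho\ge1$. We use a vector-valued form of the construction of Davydov (2012). The hyperplanes $x_i=0$ and $x_i=\pm x_j$ dissect $\mathbb R^d$ into boundedly many pieces, each contained in the cone over a facet of $[-1,1]^d$. An affine cut of a facet extends to a cut of its cone by a hyperplane through the origin.

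Cut each facet into $O(\delta^{-(d-1)/2})$ cubes of side at most $\sqrt\delta$. On each cube, $F$ is within $C\delta$ of its first-order Taylor polynomial, whose linear part is bounded and has rank at most $\rho$. Choose an orthonormal basis of the row space of this linear part. Slice the cube perpendicularly to each basis vector, at spacing $\delta$. This produces $O(\delta^{-\rho/2})$ pieces per cube, and $F$ has oscillation $O(\delta)$ on each.

With $\delta=c\epsilon$, Lemma 6(b) applies with $M=O(\epsilon^{-\gamma})$. This proves Theorem 4.

Under Assumption A, linear independence provides bounded functions $\varphi_l$ such that $\int\varphi_lg_{l'}$ equals one for $l=l'$ and zero otherwise. Theorem 3 therefore applies to the weight vector $w$. Since $r\le2d$, we have $\mathrm{RH}(r/2)\le2\log_2(2d)$, and Lemma 1 gives the lower bound in Corollary 2.

If $\rho=1$ or $\rho=d-1$, then $\max\{d,2\rho\}=2\gamma$, so $r=2\gamma$. Finally, suppose that $2\gamma$ is a power of two and $r<2\gamma$. By Lemma 1, $r$ is even, say $r=2\gamma-2i$ with $0<i<\gamma$. Then $2i\le\mathrm{RH}(\gamma-i)=\mathrm{RH}(i)\le i$, which is impossible. ∎

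### 4.5 Proof of Theorem 5

Write $x=(a,b)\in\mathbb R^k\times\mathbb R^\rho$, and take $A$ from Lemma 7(a) with $n=\rho$. For $a\ne0$, put

$$
\zeta(a,b)=A(a)^{-1}b,\qquad\text{so that}\qquad|\zeta|=|b|/|a|.
$$

The fibres of $\zeta$ lie in $k$-dimensional subspaces. This is a classical generalization of the Hopf fibration; compare Ovsienko and Tabachnikov (2013).

Choose a smooth map $\omega$ from $\mathbb R^\rho$ to the open probability simplex in $\mathbb R^{\rho+1}$. Require that it have rank $\rho$ at the origin and equal a constant $\omega_\infty$ outside $(-1,1)^\rho$. Then $F=\omega\circ\zeta$, extended by $\omega_\infty$ where $a=0$, is smooth on $\mathbb R^d\setminus\{0\}$. It is homogeneous of degree zero and has rank $\rho$.

Take a smooth compactly supported $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$, and put

$$
W(x_0,x)=\omega_\infty+\beta(x_0^2/|x|^2)\,\{F(x)-\omega_\infty\},
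$$

with $W=\omega_\infty$ where $x=0$. As experts, take $\rho+1$ distinct translates of $\psi$. They are linearly independent, because the Fourier transform of $\psi$ does not vanish near the origin. Assumption A holds, and Corollary 2 gives the lower bound.

For the upper bound, fix an integer $T\ge1$. Using grids on the facets of $[-1,1]^k$, dissect the $a$-space into $O(T^{k-1})$ cones. In each, we can arrange that $\big|a/|a|-a_*\big|\le1/(T\sqrt\rho)$ for some unit vector $a_*$. Work in the product of one such cone with $\mathbb R^\rho$. There $a_*^\top a\ge|a|/2$ and, for $a\neq 0$,

$$
A(a_*)^{-1}A(a)=|a|(I+E_a),\qquad \|E_av\|_\infty\le\|v\|_\infty/T\quad\text{for all }v.
$$

Cut off, one at a time, the $2\rho$ pieces on which $\pm b_i\ge2\sqrt\rho\;a_*^\top a$. On these, $|b|\ge\sqrt\rho\,|a|$, so $F=\omega_\infty$. On the remaining cone, with the origin excluded, $a\ne0$ and $\|\zeta\|_\infty\le2\rho$.

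Suppose that $\|\zeta-\zeta_*\|_\infty\le\delta$ on a current piece, where $\zeta_*$ is a constant vector. The map

$$
(a,b)\mapsto A(a_*)^{-1}\{b-A(a)\zeta_*\}=|a|(I+E_a)(\zeta-\zeta_*)
$$

is linear in $(a,b)$. Cut the piece into at most $2^\rho$ parts according to the signs of its coordinates. Where the $i$th coordinate is nonnegative, $(\zeta-\zeta_*)_i\in[-\delta/T,\delta]$. Where it is nonpositive, the reflected inclusion holds. Thus, on each part, $\zeta$ lies in a cube of half-side $(1+1/T)\delta/2$.

After $T$ rounds, the half-side is at most $2e\rho\,2^{-T}$. We have dissected $\mathbb R^d$ into $O(T^{k-1}2^{\rho T})$ cones, on each of which $F$ has oscillation $O(2^{-T})$. Take $T=\log_2(1/\epsilon)+O(1)$ and apply Lemma 6(b).

The last assertion follows from $k\ge2j$ and $d\le2^{j+1}$. ∎

### 4.6 Proof of Corollary 3

The forms $x_0^2+\kappa^{-1}(x-x_0\nu_l)^\top\Sigma_l^{-1}(x-x_0\nu_l)$ are positive definite on $\mathbb R^{1+d}$, so Assumption A holds. Put $Q_l(x)=x^\top\Sigma_l^{-1}x$. Then $F=\Psi\circ\tilde F$, where $\tilde F=(Q_l/Q_L)_{l<L}$ and $\Psi$ is a diffeomorphism from $(0,\infty)^{L-1}$ onto the open simplex. Hence $1\le\rho\le\rho_*:=\min\{L,d\}-1$. Corollary 2 now settles the soft-max claim for $L=2$.

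At a point where $DF$ has rank $\rho$, block elimination shows that

$$
\operatorname{rank}D^2\Phi=2\rho+\operatorname{rank}\Big(D^2(\theta^\top F)\big|_{\ker DF}\Big),
\tag{2}
$$

where the restriction is that of a bilinear form. By the chain rule, as $\theta$ varies these restricted forms are the same for $F$ and $\tilde F$.

Consider $Q_L=|x|^2$ and $Q_l=|x|^2+B_l(x)$ for $l\le\rho_*$, where

$$
B_1=x_1x_d+\sum_{\rho_*<i<d}x_i^2,\qquad B_l=x_lx_d\quad(2\le l\le\rho_*).
$$

These forms are positive definite, and any remaining $Q_l$ may be chosen arbitrarily. At $x=(0,\dots,0,1)$, the matrix $D\tilde F$ has rank $\rho_*$, and the Hessian of $\tilde F_1$ has rank $d-1-\rho_*$ on its kernel. Thus $\rho=\rho_*$ and $r=2\gamma$.

Both equalities are certified by nonzero minors of the derivative of $\tilde F$ and of the Hessian of $\theta^\top\tilde F(x)$ in $(x,\theta)$. These minors are rational functions of the entries of the $\Sigma_l$, so they are nonzero almost everywhere. Corollary 2 then gives the soft-max claim for general $L$.

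By Theorem 3, it remains to prove $K_G(\epsilon)\le C\epsilon^{-\rho}$. Put $Q=\sum_lQ_l$ and $v=(Q_l/Q)_{l\le L}$. The image of $v$ is a compact semialgebraic set of dimension $\rho$, and $F$ is a Lipschitz function of $v$. Such a set contains a $\delta$-net $v_1,\dots,v_M$ with $M=O(\delta^{-\rho})$ (Yomdin and Comte, 2004, Ch. 5).

The scores $\tau Q(x)\{2v_i^\top v(x)-|v_i|^2\}$ are quadratic forms. Up to a common term, they equal $-\tau Q(x)|v(x)-v_i|^2$. Attach to the $i$th score the mixture whose weights are the value of $F$ corresponding to $v_i$. For large $\tau$, this model has error $O(\delta)$ on $|x|\ge1/\delta$.

Theorem 4 gives a second model, with $O(\delta^{-1})$ experts and error at most $\delta$ on $|x|\le3/\delta$. Pool the two models after adding $\tau'(|x|^2-4/\delta^2)$ to the scores of the first. The result is a pointwise convex combination of the two. As $\tau'\to\infty$, the weight of the first tends uniformly to zero on $|x|\le1/\delta$ and to one on $|x|\ge3/\delta$. For large $\tau'$, the error is therefore $O(\delta)$ everywhere. Take $\delta=c\epsilon$. ∎

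## 5 Proofs of lemmas

### 5.1 Proof of Lemma 1

Write $z=(x,\theta)\in\Omega=(\mathbb R^d\setminus\{0\})\times\mathbb R^L$ and

$$
H(z)=D^2\Phi(z)=\begin{pmatrix}D^2(\theta^\top F)(x)&DF(x)^\top\\ DF(x)&0\end{pmatrix}.
$$

The block form, or (2), gives $r\ge2\rho$. Since $\Phi$ is positively homogeneous of degree one in $z$, we have $H(z)z=0$. Also,

$$
(0,\vartheta)\in\ker H(z)\iff DF(x)^\top\vartheta=0.
\tag{3}
$$

Let $\mathbb U$ be the nonempty open set on which $\operatorname{rank}DF=\rho$ and $\operatorname{rank}H=r$. Let $\Pi(z)$ be the orthogonal projection onto $\ker H(z)$. It is smooth on $\mathbb U$.

*Step 1: the fibres of $\nabla\Phi$ are flat.* By the constant rank theorem, near any point of $\mathbb U$ the map $\nabla\Phi$ is a submersion onto an $r$-dimensional manifold. By symmetry of $H$, the normal space of this manifold at $\nabla\Phi(z)$ is $\ker H(z)$. Thus the tangent space of a local fibre is constant along that fibre, and the fibre is an open piece of $z+\ker H(z)$.

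By connectedness, both $\nabla\Phi$ and $\ker H$ are constant on any segment in $\mathbb U$ that starts at $z$ and has direction in $\ker H(z)$.

*Step 2: these segments cannot leave $\mathbb U$ within $\Omega$.* Fix $z_*=(x_*,\theta_*)\in\mathbb U$ with $DF(x_*)^\top\theta_*\ne0$. This is possible because $\mathbb U$ is open and $\rho\ge1$. Put $V=\ker H(z_*)$. Let $B_v$ be the derivative of $z\mapsto\Pi(z)v$ at $z_*$; it is linear in $v$.

Suppose that $v\in V$, that $z_*+tv\in\mathbb U$ for $0\le t<1$, and that $z_*+v\in\Omega$. For fixed $t<1$ and $z$ near $z_*$, Step 1 gives $\nabla\Phi(z+t\Pi(z)v)=\nabla\Phi(z)$. Differentiate at $z_*$ and let $t\uparrow1$ to obtain

$$
H(z_*+v)(I+B_v)=H(z_*).
\tag{4}
$$

So $H(z_*+v)$ has rank at least $r$. Its kernel contains $V$ by continuity, and hence equals $V$. By (3), $DF$ has rank $\rho$ there as well, so $z_*+v\in\mathbb U$.

Consequently, every segment $[z_*,z_*+v]\subset\Omega$ with $v\in V$ lies in $\mathbb U$ and satisfies (4).

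*Step 3: the bounds $d\le r\le2\gamma$.* We have $z_*\in V$ and $\dim V=d+L-r$. By (3), the subspace $V_0=V\cap\{x=0\}$ has dimension $L-\rho$. Choose a complement $V_1$ of $V_0$ in $V$ that contains $z_*$. Then

$$
k:=\dim V_1=d+\rho-r\ge1,
$$

which gives $r\le2\gamma$.

Note that $V_1\setminus\{0\}\subset\Omega$. Let $z=(x,\theta)\in V_1$ lie off the ray $\{-tz_*:t\ge0\}$. Steps 1 and 2 apply to the segment $[z_*,z]$, and give

$$
DF(x)^\top\theta=DF(x_*)^\top\theta_*\ne0,\qquad \ker DF(x)^\top=\ker DF(x_*)^\top .
$$

Hence $DF(x_*)^\top\theta\ne0$. This also holds at the negative multiples of $z_*$. Thus $(x,\theta)\mapsto DF(x_*)^\top\theta$ maps $V_1$ injectively into a space of dimension $\rho$. So $k\le\rho$, that is, $r\ge d$.

*Step 4: a space of invertible symmetric matrices.* Put $P=I-\Pi(z_*)$. Differentiating $\Pi(z)z=z$ at $z_*$ gives $B_{z_*}=P$. For $z$ as in Step 3, we have $H(z)=H(z)P$. Hence (4), with $v=z-z_*$, becomes

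$$
H(z)\,PB_z=H(z_*).
$$

Regard $H(z)$, $H(z_*)$ and $PB_z$ as operators on the $r$-dimensional space $V^\perp$. Then $S(z)=PB_zH(z_*)^{-1}$ is linear in $z\in V_1$, and it equals $H(z)^{-1}$ off the excluded ray. Since $S(-z)=-S(z)$, the operator $S(z)$ is symmetric and invertible for every nonzero $z\in V_1$. Lemma 7(b) yields $2\gamma-r=k-1\le\mathrm{RH}(r/2)$. ∎

### 5.2 Proof of Lemma 2

Given an orthonormal tuple $v=(v_1,\dots,v_k)$ in $\mathbb R^{1+n}$, write $(1,u)=\sum_it_iv_i+z$, with $z$ orthogonal to the tuple. Let $\mathbb V_\delta(v)$ be the set of $u$ for which

$$
t_1,\dots,t_k>0,\qquad t_{i+1}\le\delta t_i\quad(i<k),\qquad |z|\le\delta t_k .
$$

For the empty tuple, put $\mathbb V_\delta=\mathbb R^n$. Choose a longest tuple $v$ such that $\mathbb V_\delta(v)\notin\mathcal I$ for all $\delta>0$. Let $\mathbb T_\delta$ be the part of $\mathbb V_\delta(v)$ on which $z=0$.

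By maximality, each unit vector $e\in v^\perp$ has a $\delta_e>0$ with $\mathbb V_{\delta_e}(v,e)\in\mathcal I$. By compactness of the sphere, finitely many of the open cones $\{te+z':z'\perp e,\ |z'|<\delta_et\}$ cover $v^\perp\setminus\{0\}$. For small $\delta$, the set $\mathbb V_\delta(v)\setminus\mathbb T_\delta$ is covered by the corresponding sets $\mathbb V_{\delta_e}(v,e)$.

Hence $\mathbb T_\delta\notin\mathcal I$ for small $\delta$, and so for all $\delta$ by monotonicity. In particular, $k\ge1$. The set $\mathbb T_\delta$ is given by finitely many linear equations and inequalities, so its closure is a polyhedron.

(a) On $\mathbb T_\delta$, an affine function has the form $\sum_i\beta_it_i$, and the constant $1$ has the form $\sum_i\alpha_it_i$. As $\delta\to0$, each such sum that is not identically zero is asymptotic to its first nonzero term. Every ratio $t_i/t_{i'}$ tends to $0$, $1$ or $\infty$. Thus the quotient of the two sums converges in $[-\infty,\infty]$.

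(b) Choose the subsequence so that, for all $i<i'$, both values of $t_{i'}/t_i$ at one pair are less than $(2k)^{-2}$ times both values at the preceding pair. Fix an affine function $\sum_i\beta_it_i$. For $i<i'$ with $\beta_i\beta_{i'}\ne0$, consider the interval between the two values of $|\beta_{i'}t_{i'}|/|\beta_it_i|$ at a pair. It meets $[1/(2k),2k]$ for at most one pair.

Apart from at most $k^2\le(n+1)^2$ pairs, therefore, either all terms vanish or the same term outweighs the sum of the others at both points. In both cases the signs agree. ∎

### 5.3 Proof of Lemma 3

By homogeneity, $D^2\Phi$ has rank $r$ at some point $z_*=(x_*,\theta_*)$ with $|x_*|=1/2$. Choose orthonormal coordinates on $\mathbb R^{d+L}$ in which the leading $r\times r$ block $H_*$ of $D^2\Phi(z_*)$ is invertible. Put

$$
2\alpha=\frac{|\det H_*|}{r!\,\|H_*\|^{r-1}} .
$$

Take a small coordinate cube $Z\subset(\mathbb B\setminus\{0\})\times\mathbb R^L$ about $z_*$, on which this block stays within $\alpha$ of $H_*$ in operator norm.

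The function $\tilde h(x,\theta)=\theta^\top h(x)$ is affine on each of at most $K$ convex sets that partition $Z$ up to a null set. Also, $\int_Z|\Phi-\tilde h|\le C\int_{\mathbb B}|F-h|$. By Fubini's theorem, it suffices to bound the integral of $|\Phi-\tilde h|$ from below on almost every slice of $Z$ parallel to the first $r$ coordinates.

Let $\mathbb C$ be one of the convex pieces of a slice, with $r$-dimensional volume $|\mathbb C|>0$. By John's theorem, it contains an open ellipsoid $\mathbb E$ with $|\mathbb E|\ge r^{-r}|\mathbb C|$. Let $a_1e_1,\dots,a_re_r$ be its semi-axes, where the $e_i$ are orthonormal.

Expanding $\det H_*$ in this basis gives a permutation $\pi$ such that $|e_i^\top H_*e_{\pi(i)}|\ge2\alpha$ for all $i$. Since $\prod_ia_ia_{\pi(i)}=(\prod_ia_i)^2$, some $i$ satisfies $a_ia_{\pi(i)}\ge c|\mathbb C|^{2/r}$. Put $u=a_ie_i/4$ and $v=a_{\pi(i)}e_{\pi(i)}/4$.

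The mixed derivative of $\Phi$ along $e_i$ and $e_{\pi(i)}$ has constant sign and modulus at least $\alpha$ on $Z$. For $z$ in the concentric half-size copy of $\mathbb E$, the four points below lie in $\mathbb E$, and

$$
|\Phi(z+u+v)-\Phi(z+u)-\Phi(z+v)+\Phi(z)|\ge\alpha\,a_ia_{\pi(i)}/16 .
$$

The same difference vanishes for $\tilde h$. Integrating over $z$ gives $\int_{\mathbb C}|\Phi-\tilde h|\ge c|\mathbb C|^{1+2/r}$. The pieces have fixed total volume, so summation and Jensen's inequality give the bound $cK^{-2/r}$. ∎

### 5.4 Proof of Lemma 4

Write $s_k(x)=a_k+b_k^\top x$, and put $t_j=\Theta(K\Theta^2)^j$ for $0\le j\le K$. Let $G_j$ be the graph on $\{1,\dots,K\}$ that joins $k$ and $l$ when $t_j|b_k-b_l|<\Theta$.

The partitions into components become finer as $j$ increases, and they can do so strictly at most $K-1$ times. Hence $G_j$ and $G_{j+1}$ have the same components for some $j<K$. Put $t=t_j$. For indices in different components, $t|b_k-b_l|\ge\Theta$. For indices in the same component, a path in $G_{j+1}$ gives

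$$
t|b_k-b_l|\le K\Theta\,t_j/t_{j+1}=1/\Theta .
$$

Replace all slopes in each component by one of them. For $x\in\mathbb B$, each score $s_k(tx)$ changes by at most $1/\Theta$. Thus $m_{tx}$ changes by at most $e^{2/\Theta}-1\le4/\Theta$ in $\mathcal L_1$.

Each component now acts as a single affine score $\bar s_i(x)$, attached to a fixed mixture $\bar p_i$. The gradients of distinct $\bar s_i$ differ by at least $\Theta$. Let $p_x=\bar p_i$ where $\bar s_i$ is the largest score. This is a $K$-step function, and its distance from the modified model is at most

$$
2\sum_{i<i'}e^{-|\bar s_i(x)-\bar s_{i'}(x)|}.
$$

Each term has integral at most $C_d/\Theta$ over $\mathbb B$. ∎

### 5.5 Proof of Lemma 5

We may assume that the right-hand side is finite. Let models $m^\pm$ and open sets $\mathbb U^\pm$ attain $N_\epsilon(\mathbb S\cap\{\pm\ell\ge0\})$. By compactness, there is $\eta>0$ such that the open set

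$$
\mathbb U=(\mathbb U^+\cup\{\ell<-\eta\})\cap(\mathbb U^-\cup\{\ell>\eta\})
$$

contains $\mathbb S$. Pool the experts of the two models, after adding $\tau\ell(1,x)$ to each score of $m^+$. The resulting model is $\alpha m^++(1-\alpha)m^-$, where

$$
\log\frac{\alpha(x)}{1-\alpha(x)}=\langle x\rangle\{\tau\ell(\hat x)+O(1)\}
$$

uniformly in $x$ and $\tau$.

Let $\hat x\in\mathbb U$. If $|\ell(\hat x)|\le\eta$, then $\hat x\in\mathbb U^+\cap\mathbb U^-$, and the error is at most the larger of the two errors. If $\pm\ell(\hat x)>\eta$, then $\hat x\in\mathbb U^\pm$, and the weight of the other model tends to zero uniformly as $\tau\to\infty$. Both original suprema are strictly below $\epsilon$, so the new one is as well for large $\tau$. ∎

### 5.6 Proof of Lemma 6

(a) Fix an integer $n\ge2$ with $d/n\le\eta$. For $\mathbf k\in\{0,\dots,n-1\}^d$, let

$$
G_{\mathbf k}(v)=e^{\mathbf k^\top v}\Big/\sum_{\mathbf k'}e^{\mathbf k'^\top v}.
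$$

The Taylor polynomials of these functions at zero, of degree below $n$, span all polynomials of degree below $n$. For the numerators, this follows from the Vandermonde determinant. Division by the common denominator acts invertibly on Taylor polynomials. Fix a linear rule that expresses a given Taylor polynomial in terms of those of the $G_{\mathbf k}$.

For $x_*\in\mathbb R^d$, put

$$
\tilde w(u)=w(x_*+\langle x_*\rangle u)=W(\hat x_*+(0,u)).
$$

Each derivative of $\tilde w$ is bounded on $|u|\le1/2$, uniformly in $x_*$. Apply the linear rule to $v\mapsto\tilde w_l(v/\tau)-\tilde w_l(0)$, where $\tau\ge1$. The resulting coefficients $\delta_{l\mathbf k}$ are $O(1/\tau)$, and linearity gives $\sum_l\delta_{l\mathbf k}=0$.

Fix $\tau$ so large that $c_{l\mathbf k}=\tilde w_l(0)+\delta_{l\mathbf k}$ is positive for every $x_*$. Then

$$
\sum_{\mathbf k}G_{\mathbf k}(\tau u)\sum_lc_{l\mathbf k}\,g_l,\qquad u=(x-x_*)/\langle x_*\rangle,
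$$

is a member of $\mathcal M_S$ with $Ln^d$ experts. By Taylor's theorem, its error is at most $C|u|^n$ for $|u|\le1/2$, uniformly in $x_*$. Hence $N_\epsilon\le Ln^d$ for the image in $\mathbb H$ of any cube with centre $x_*$ and side at most $\langle x_*\rangle/B$, where $B$ is a suitable integer of order $\epsilon^{-1/n}$.

For $j=J,\dots,1$, cut $2d$ boxes off $[-2^j,2^j]^d$, leaving $[-2^{j-1},2^{j-1}]^d$. Cut these boxes into cubes of side $2^{j-1}/B$. Finally, cut $[-1,1]^d$ into cubes of side $1/B$. This gives $O(JB^d)$ cubes of the required kind. Affine hyperplanes in $\mathbb R^d$ correspond to linear hyperplanes in $\mathbb R^{1+d}$, so Lemma 5 proves (a).

(b) Put $\mathbb O=\{(x_0,x)\in\mathbb H:\|x\|_\infty\ge2^Jx_0\}$. Cutting $\mathbb H$ successively along the hyperplanes $\pm x_i=2^Jx_0$ gives

$$
N_\epsilon(\mathbb H)\le N_\epsilon(\mathbb Q_J)+2d\,N_\epsilon(\mathbb O).
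$$

On $\mathbb O$, we have $|W(x_0,x)-F(x)|\le C2^{-J}$. Choose $J=O(\log(1/\epsilon))$ so that this difference is at most $\epsilon/8$ in the $\ell_1$ norm.

The given dissection cuts $\mathbb O$ into $M$ compact pieces, on each of which $W$ has oscillation at most $\epsilon/2$. By continuity, constant weights and $L$ experts give error at most $3\epsilon/4$ on a neighbourhood of each piece. Lemma 5 yields $N_\epsilon(\mathbb O)\le LM$. Part (a), applied with $\eta/2$, completes the proof. ∎

## 6 Summary and conclusions

Theorems 1 and 2 describe the targets to which the denseness theory of Nguyen et al. (2021) extends uniformly over input distributions. Theorems 3 and 4 quantify the cost of enlarging the domain. Under Assumption A, with $\rho\ge1$ and $r=2\gamma$, they combine to give

$$
K_S(\epsilon,R)=\epsilon^{o(1)}\min\{\log R,\ \epsilon^{-\gamma}\}
$$

as $\epsilon\to0$, uniformly in $R\ge16$. The lower bounds use only the fact that the experts are PDFs that do not depend on the input, so no choice of $\psi$ avoids them.

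The smoothness hypothesis in the lower bound cannot be replaced by Lipschitz continuity. Consider the two-expert target with

$$
w_1(x)=\frac12+\frac{x_1}{4(1+\sum_i|x_i|)}.
$$

Within each orthant, its level sets lie in hyperplanes, so Lemma 5 gives $K_S(\epsilon)=O(1/\epsilon)$ in every dimension. For $d\ge3$, this target needs polynomially fewer experts than every target of positive rank that satisfies Assumption A.

We have not determined the exact soft-max exponent of every target with $r<2\gamma$, nor whether the logarithmic factor in Theorem 5 is necessary. For Gaussian gates, we have not determined the exponent for general targets satisfying Assumption A. Models whose experts depend on the input are outside the scope of our lower bounds.
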